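# Perfect Simulation for Metropolis–Hastings Chains with a Known Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A rapidly mixing Markov chain gives approximate samples. On continuous spaces, exact samples have usually required extra structure, such as monotonicity or an accessible atom. We give a perfect sampler for Metropolis–Hastings targets that needs neither. It uses a known lower bound $\gamma$ on the spectral gap and the acceptance probability, and crude bounds of size $A$ on the proposal density, an envelope, the normalizing constant and the starting point. Poisson Monte Carlo has cost polynomial in $A$, which is typically exponential in the dimension. Our expected cost is $O(\gamma^{-1}\log A)$, which is optimal in the worst case when $\gamma\le1/4$ and $A\ge\gamma^{-2}$. The sampler comes from an update function for a multi-step kernel, and yields efficient coupling from the past when a worst-case mixing time bound is also known. As an application, we sample exactly from any polynomially well-rounded log-concave distribution or convex body in polynomial expected time. The model is exact real arithmetic with an evaluation or membership oracle.

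## 1 Introduction

The output of a Markov chain Monte Carlo algorithm is generally biased by its starting point, however long the run. Perfect simulation removes this bias. Its best-known form is coupling from the past (CFTP) [20], which drives the chains from all starting points with one random update function until they coalesce. The difficulty is to find an update function that coalesces quickly and detectably, and that is cheap to evaluate.

Phan, Flamich, Khisti and Asoodeh [19] couple finitely many Metropolis–Hastings chains through a shared Poisson process. They observe that Poisson Monte Carlo with a fixed proposal can have cost exponential in the dimension, and they avoid this by using the barycenter of the current kernels as the proposal. That choice depends on the states of the chains, so it does not define an update function. They close by asking whether Poisson couplings can provide update functions for perfect simulation.

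We answer this question for chains with a known spectral gap and a bounded proposal density, at the level of a multi-step kernel. We keep the exponentially expensive fixed proposal but use it exponentially rarely. On finite spaces, Göbel, Liu, Manurangsi and Pappik [10] obtain perfect samplers in this way, by computing the law of the chain in a rare branch. With only an oracle for a continuous density, that law cannot be computed. Estimating it does not immediately help either. A relative error $\eta$ must be corrected with probability about $\eta$, while resolving it by Monte Carlo takes about $\eta^{-2}$ runs.

Our main idea is to split the run into three blocks and estimate the error of each block separately. The errors multiply and the costs add. A correction is then needed with probability about $\eta^3$, and it still costs about $\eta^{-2}$. Our contributions are as follows.

1. In Section 2, we determine the worst-case cost of perfect simulation under Assumption 1. It is $\Theta(\gamma^{-1}\log A)$ for $\gamma\le1/4$ and $A\ge\gamma^{-2}$.
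2. In Section 3, under the same assumption, we construct an update function that merges an exact sample with all chains started in a set of nearly full probability. Given also a worst-case mixing time bound, we obtain CFTP on the whole space.
3. In Section 4, we sample exactly from log-concave distributions with known rounding parameters. For an isotropic convex body in $\mathbb R^d$, the expected number of membership queries is $\tilde O(d^4)$.

## 2 The Cost of Perfect Simulation

Let $\lambda$ be a $\sigma$-finite measure on a standard Borel space $\mathcal X$. The target has density $\pi=f/Z$, where $f:\mathcal X\to[0,1]$ can be evaluated and $Z=\int f\,d\lambda$ is unknown. We use one letter for a measure and its density.

For a proposal density $k(y\mid x)$, the Metropolis–Hastings (MH) kernel on $\mathcal X_+=\{f>0\}$ is
$$
\kappa(dy\mid x)=a(x,y)\lambda(dy)+r(x)\delta_x(dy),\qquad
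a(x,y)=\min\Big\{k(y\mid x),\ \frac{f(y)}{f(x)}k(x\mid y)\Big\},
$$
where $r(x)$ is the rejection probability. Write $\Pi(dy\mid x)=\pi(dy)$.

**Problem setup.** We charge one unit for each evaluation of $f$, $k$ or the density $\mu$ below, and for each draw from $k(\cdot\mid x)$, $\mu$ or $\mathrm{Unif}(0,1)$. Elementary operations on real numbers also cost one unit. A draw from $k(\cdot\mid x)$ is a measurable function of $x$ and a random seed. Constants in $O(\cdot)$ are absolute.

**Assumption 1.** We are given $A\ge2$, $\gamma\in(0,1]$, a point $x_0$ and a probability density $\mu$ such that:

- **(A1)** $k\le A$, $\;f^{1/4}\le A\mu$, $\;Z\ge1/A$ and $f(x_0)\ge1/A$.
- **(A2)** $\|\kappa-\Pi\|_{L^2(\pi)\to L^2(\pi)}\le1-\gamma$, and $r(x)\le1-\gamma$ for all $x\in\mathcal X_+$.

Only $\log A$ will enter the cost, so the bounds in (A1) may be exponentially loose. If $\lambda$ is a probability measure that can be sampled, one can take $\mu=1$. Condition (A1) gives $f\le A\mu$ and $Z\le A$. Rejection sampling or Poisson Monte Carlo from $\mu$ therefore samples $\pi$ at expected cost $O(A^2)$. The chain need not be uniformly ergodic.

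**Theorem 2.1 (Cost of Perfect Simulation).**

1. *Under Assumption 1, there is an algorithm whose output has law exactly $\pi$ and whose expected cost is $O(\gamma^{-1}\log A)$.*
2. *Let $A\ge2$ and $\gamma\le1/4$. There are $\mathcal X,\lambda,k,\mu,x_0$ such that any algorithm that is exact for every $f$ satisfying Assumption 1 makes, for one such $f$, an expected number of evaluations at least*
$$
\frac{\log(1+A\gamma)}{4\gamma}.
$$

The two bounds agree up to a constant when $A\ge\gamma^{-2}$. The lower bound also shows that the gap has to be known. In its example, (A2) with $\gamma=1/A$ holds automatically. An algorithm promised nothing more needs $\Omega(A)$ evaluations, even on a target whose true gap is $1/2$.

Part 2 is proved in Appendix D. Part 1 follows from the coupling in Section 3, which rests on the next two lemmas.

### 2.1 The Error of One Block

An *estimator of $w$ with range $B$* is a random variable $W$ with $\mathbb EW=w$ and $|W|\le B$ almost surely. The almost sure bound lets us use $W$ inside an acceptance probability.

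Fix a block length $n\ge2$. For $x,y\in\mathcal X_+$, let $(X_j)$ be the chain started at $x$, and define
$$
p_n(x,y)=\sum_{j=0}^{n-1}\mathbb E_x[a(X_j,y)]\,r(y)^{n-1-j},\qquad
\Delta(x,y)=\frac{p_n(x,y)}{\pi(y)}-1,\qquad \rho_x=r(x)^n. \tag{1}
$$
Splitting a run at its last accepted move gives
$$
(\kappa^n-\Pi)(dy\mid x)=\rho_x\,\delta_x(dy)+\Delta(x,y)\,\pi(dy). \tag{2}
$$
Set
$$
\eta=6n^2A^2e^{-\gamma n/2},\qquad
b(x,y)=\max\{f(x),f(y)\}^{-3/4}\min\{f(x),f(y)\}^{-1/4}.
$$

**Lemma 2.2 (One Block).** *Under Assumption 1, for all $x,y\in\mathcal X_+$, we can generate an estimator of $\Delta(x,y)$ with range $4\eta\,b(x,y)$ and an estimator of $\rho_x$ with range $4\eta$. Each has expected cost $O(ne^{\gamma n})$.*

The proof, in Appendix B, first bounds $\Delta$ pointwise using the gap. A Bernoulli factory then shrinks the range of a crude estimator to the size of that bound.

### 2.2 The Error of Three Blocks

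Put $t=3n$. Since $\kappa\Pi=\Pi\kappa=\Pi^2=\Pi$, we have $\kappa^t-\Pi=(\kappa^n-\Pi)^3$. Cubing (2), which is legitimate because $\int|\Delta(x,y)|\,\pi(dy)\le2$, gives
$$
\kappa^t(dy\mid x)=r(x)^t\delta_x(dy)+\big(1+\Gamma(x,y)\big)\pi(dy), \tag{3}
$$
where
$$
\begin{aligned}
\Gamma(x,y)={}&(\rho_x^2+\rho_x\rho_y+\rho_y^2)\,\Delta(x,y)
+\int\Delta(x,z)(\rho_x+\rho_z+\rho_y)\Delta(z,y)\,\pi(dz)\\
&+\iint\Delta(x,z)\Delta(z,z')\Delta(z',y)\,\pi(dz)\pi(dz').
\end{aligned}\tag{4}
$$
Every term in (4) is a product of three small factors. For $0<\theta\le A^{-8}$, define
$$
\mathcal G=\{x:f(x)\ge\theta\},\qquad \varepsilon=6A^4\theta^{-3/2}(4\eta)^3 .
$$

**Lemma 2.3 (Three Blocks).** *Under Assumption 1, for $x,y\in\mathcal G$, we can generate an estimator $\hat\Gamma(x,y)$ of $\Gamma(x,y)$ with range $\varepsilon$ at expected cost $O(ne^{\gamma n}+A^4)$. Moreover, for a sufficiently large absolute constant $c_0$, the choice $n=\lceil c_0\gamma^{-1}\log(1/(\gamma\theta))\rceil$ gives*
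$$
\varepsilon\,(ne^{\gamma n}+A^4)\le\theta. \tag{5}
$$

The range decays like $e^{-3\gamma n/2}$, while the cost grows only like $e^{\gamma n}$. We use this value of $n$ from now on.

## 3 Coupling a Continuum of Metropolis–Hastings Chains

### 3.1 Problem Setup

**Definition 1 (Update function).** An update function for a kernel $\kappa'$ is a jointly measurable random map $\Phi$ with $\Phi(x)\sim\kappa'(\cdot\mid x)$ for every $x$.

Iterating independent copies of $\Phi$ gives a faithful grand coupling of $\kappa'$ for any number of chains. No chain needs to know the states of the others.

**Theorem 3.1 (Update Function).** *Let Assumption 1 hold and let $0<\theta\le A^{-8}$. For some $t=O(\gamma^{-1}\log(1/(\gamma\theta)))$, Algorithm 1 defines an update function $\Phi$ for $\kappa^t$, a random variable $X^\pi\sim\pi$ and an event $\mathsf E$ with the following properties.*

1. *On $\mathsf E$, we have $\Phi(x)=X^\pi$ for all $x\in\mathcal G$ simultaneously.*
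2. *$\pi(\mathcal G)\ge1-\sqrt\theta$ and $\Pr(\mathsf E)\ge1-2\sqrt\theta$.*
3. *Deciding $\mathsf E$, computing $X^\pi$, and evaluating $\Phi$ at any given point each have expected cost $O(t)$.*

### 3.2 Poisson Update Function

We treat $\pi$ as one more marginal in the coupling. Its index is $\star$, and we set $\Gamma(\star,\cdot)=\hat\Gamma(\star,\cdot)=0$. Let $\tau=2A^2\theta^{3/4}\le2A^{-4}$, and let $\hat\zeta$ denote the estimator of $1/Z$ from Lemma A.2.

> **Algorithm 1: Update function and perfect sampler**
>
> **Input:** $x\in\mathcal X_+\cup\{\star\}$.
>
> **Output:** $\Phi(x)$, or $X^\pi$ if $x=\star$.
>
> **Shared randomness** (mutually independent): a seed for Step 1; a $t$-step MH run from $x_0$; a uniform variable $U_0$; and a Poisson process on $\mathbb R_+$ with *outer* points at rate $1$ and *correction* points at rate $5\varepsilon$. Each point carries its own seed.
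>
> 1. If $x\in\mathcal X_+\setminus\mathcal G$, run MH for $t$ steps from $x$ and return the endpoint.
> 2. Let $\mathsf E$ be the event that $U_0\le1-3\varepsilon$ and that the shared run accepts at least one move and ends in $\mathcal G$. On $\mathsf E$, return its endpoint.
> 3. Otherwise, process the Poisson points in order and return the first candidate $Y$ that is kept.
>    - *Correction point.* Draw $Y\sim\pi$ by rejection from $\mu$. Discard it if $Y\notin\mathcal G$. Otherwise keep it with probability
>    $$\frac{3\varepsilon+\hat\Gamma(x,Y)-(1-3\varepsilon)\hat\Gamma(x_0,Y)}{5\varepsilon}.$$
>    - *Outer point, $x\neq\star$.* Run MH for $t$ steps from $x$, with endpoint $Y$. Keep $Y$ if no move was accepted or if $Y\notin\mathcal G$.
>    - *Outer point, $x=\star$.* With probability $1-\tau$, skip the point. Otherwise draw $Y\sim\mu$ and $\hat\zeta$, and keep $Y$ with probability $\mathbf 1\{Y\notin\mathcal G\}\,\hat\zeta f(Y)/(\tau\mu(Y))$.

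Step 2 is a multigamma coupler [17] whose common component is sampled by the chain itself. Step 3 is the thinning form of Poisson coupling [2], applied to the residual measures. We use thinning because the scores of Poisson matching would need exact transition densities. Theorem 3.1 is proved in Appendix C.

Coalescence on the whole space requires uniform ergodicity [9]. Under Assumption 1, a quantitative form of that condition suffices for efficient CFTP.

**Corollary 3.2 (Coupling from the Past).** *Let Assumption 1 hold, and suppose $\sup_{x\in\mathcal X_+}d_{\mathrm{TV}}(\kappa^s(\cdot\mid x),\pi)\le1/4$ for a known $s$. For some $t=O(\gamma^{-1}\log(A/\gamma))$, the kernel $\kappa^{s+t}$ has an update function that is constant on $\mathcal X_+$ on an observable event of probability at least $1/5$. CFTP with this update function has expected cost $O(s+t)$.*

**Remark 1.** These maps update a multi-step kernel and do not generate the intermediate states. All cost bounds are in expectation: a correction point is rare, but can take time polynomial in $A/(\gamma\theta)$ to process.

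## 4 Application to Log-Concave Targets

**General log-concave distributions.** Let $U:\mathbb R^d\to[0,\infty]$ be convex and given by an evaluation oracle. Suppose that, for a known $R\ge1$,
$$
U(x)\le d\quad\text{for }|x|\le1,\qquad U(x)\ge d\,(|x|/R-1)\quad\text{for all }x. \tag{6}
$$
Every log-concave density is proportional to such an $e^{-U}$ for some $R$, after a translation and a dilation. No smoothness is assumed.

**Theorem 4.1.** *Assume (6). Let $\Lambda\ge1$ be a known bound with $\mathbb E[XX^\top]\preceq\Lambda I$, where $X$ has density proportional to $e^{-U}$. Then $X$ can be sampled exactly with an expected*
$$
O\big(d^4\Lambda\log^3(2dR)\big)
$$
*evaluations of $U$, and $O(d)$ times as many other operations. One can always take $\Lambda=O(R^2)$.*

**Example 1.** Let $K$ be a convex body with $B(0,1)\subseteq K\subseteq B(0,R)$. Taking $U=0$ on $K$ and $U=\infty$ elsewhere gives an exactly uniform point of $K$ from a membership oracle. If $K$ is centered with identity covariance, then $\Lambda=1$ and $R=d+1$ are valid, so $\tilde O(d^4)$ expected queries suffice.

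**Smooth strongly log-concave distributions.** Here Theorem 2.1 applies directly to random-walk Metropolis with proposal variance of order $1/d$.

**Corollary 4.2.** *Let $U$ be twice continuously differentiable with $mI\preceq\nabla^2U\preceq LI$, where $m>0$, $L$ and the minimizer of $U$ are known. Then the density proportional to $e^{-U}$ can be sampled exactly with an expected $O\big((L/m)\,d^2\log(2dL/m)\big)$ evaluations of $U$.*

Both results are proved in Appendix E.

## 5 Related Work

**Perfect simulation.** The closest result is that of Göbel et al. [10], who turn rapid mixing on a finite space into perfect sampling. The rare, expensive correction is their idea. Their algorithm computes the output law of the chain, and Lemma 2.3 replaces that computation in the oracle model.

Foss and Tweedie [9] and Kendall [12] show that CFTP and dominated CFTP exist in principle for uniformly and geometrically ergodic chains, respectively. They do not give efficient implementations. Exact samplers built from regeneration and Bernoulli factories appear in [4, 7, 15]. In particular, Lee, Doucet and Łatuszyński [15] obtain an efficient sampler when an atom, possibly artificial, is reached from every state with probability above a known bound. We need neither an atom nor uniform ergodicity. Our factories are compositions of Huber's [11], in the manner of [15, 18]. Estimating an operator power by a product of weights goes back to von Neumann and Ulam [8].

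**Log-concave sampling.** Polynomial-time approximate sampling began with convex bodies [6] and was extended to log-concave densities [3, 16]. Recent algorithms control the pointwise relative error [14], or simulate diffusions exactly over finite horizons [5]. Their outputs still only approximate the target. We know of no earlier perfect sampler with polynomial expected cost for convex bodies in the membership oracle model. Our reduction uses the epigraph lifting of [14], an exponential penalty as in [3], and the bounds of [1, 13].

## 6 Conclusion

Under Assumption 1, an exact sample costs $O(\gamma^{-1}\log A)$, the same order as the usual spectral-gap bound for an approximate sample from a cold start. The construction also gives an update function that merges a continuum of MH chains over a block of steps. It relies on a proved gap bound and so is not a convergence diagnostic. Theorem 2.1 shows that this reliance cannot be removed in general.

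Our lower bound does not use log-concave targets. For those targets $\log A$ is of order $d$, up to logarithms, and we do not know whether this factor can be removed.

## References

[1] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. arXiv:2211.08959.

[2] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

[3] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

[4] S. Asmussen, P. W. Glynn and H. Thorisson. Stationarity detection in the initial transient problem. *ACM Trans. Model. Comput. Simul.*, 1992.

[5] F. Chen, S. Chewi, A. Rakhlin and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[6] M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.

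[7] J. M. Flegal and R. Herbei. Exact sampling for intractable probability distributions via a Bernoulli factory. *Electron. J. Stat.*, 2012.

[8] G. E. Forsythe and R. A. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.

[9] S. G. Foss and R. L. Tweedie. Perfect simulation and backward coupling. *Stochastic Models*, 1998.

[10] A. Göbel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapid mixing. arXiv:2410.00882.

[11] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.

[12] W. S. Kendall. Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.*, 2004.

[13] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

[14] Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. *STOC*, 2025.

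[15] A. Lee, A. Doucet and K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

[16] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

[17] D. J. Murdoch and P. J. Green. Exact sampling from a continuous state space. *Scand. J. Statist.*, 1998.

[18] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.

[19] B. Phan, G. Flamich, A. Khisti and S. Asoodeh. Multi-marginal couplings for Metropolis–Hastings. arXiv:2605.12807.

[20] J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 1996.

## Appendix A: Auxiliary Algorithms

A *$p$-coin* is a Bernoulli variable with mean $p$. We use the following theorem of Huber [11].

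**Linear factory.** *Let $C>1$ and $\delta\in(0,1)$ be known, and suppose $Cp\le1-\delta$. From independent $p$-coins, one can generate a $Cp$-coin at expected cost $O(C/\delta)$, counting each input coin as one unit.*

When such routines are nested, their expected costs multiply, by Wald's identity.

**Lemma A.1 (Shrinking the Range).** *Suppose we can draw independent estimators of $w$ with range $B$, and we know that $|w|\le h$. Then we can generate an estimator of $w$ with range $4h$ from $O(1+B^2/h^2)$ draws in expectation.*

*Proof.* If $B\le4h$, return one draw. Otherwise put $\delta=h/(2B)<1/8$. One draw gives a coin with mean
$$
p=\tfrac12+\tfrac{w}{2B}\in[\tfrac12-\delta,\tfrac12+\delta].
$$
Let $C_1=1/(\frac12+2\delta)\in(1,2)$. Then $C_1p\le1-\delta$. So $O(1/\delta)$ draws give a coin with mean
$$
q=1-C_1p=C_1\big(2\delta-\tfrac w{2B}\big).
$$
Let $C_2=1/(4\delta C_1)>1$. Then $C_2q=\frac12-\frac w{4h}\le\frac34$. So $O(1/\delta)$ of the $q$-coins give a $C_2q$-coin $\xi$. Return $2h(1-2\xi)$, which has mean $w$. ∎

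**Lemma A.2 (Reciprocal Normalizing Constant).** *Under (A1), we can generate $\hat\zeta\in[0,2A]$ with $\mathbb E\hat\zeta=1/Z$ at expected cost $O(A^4)$.*

*Proof.* Drawing $Y\sim\mu$ and accepting with probability $f(Y)/(A\mu(Y))$ gives a coin with mean $p=Z/A$. Put $c=1/(2A^2)$, so that $p\ge2c$ and $(1-p)/(1-c)\le1-c$. Apply the linear factory to the complementary coin and complement the result. This gives a coin with mean $q=(p-c)/(1-c)$ at cost $O(A^2)$.

Now repeat the following round. With probability $c$, return $2A$. Otherwise flip a $q$-coin, and return $0$ if it shows heads. A round terminates with probability $c+(1-c)q=p$, so the expected number of rounds is at most $A^2$. The output has mean $2Ac/p=1/Z$. ∎

## Appendix B: Estimating the Mixing Error

### B.1 Proof of Lemma 2.2

**Pointwise bound.** For $x,y\in\mathcal X_+$, put
$$
u_x(y)=\frac{a(x,y)}{\pi(y)}=\min\Big\{\frac{k(y\mid x)}{\pi(y)},\frac{k(x\mid y)}{\pi(x)}\Big\}=u_y(x).
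$$
By (A1), $u_x(y)\le A^2/\max\{f(x),f(y)\}\le A^2b(x,y)$. With norms taken under $\pi$, we also have $\|u_x\|_1=1-r(x)\le1$. Hence
$$
\|u_x\|_q\le\big(A^2/f(x)\big)^{1-1/q}\qquad(q\ge1). \tag{7}
$$
Splitting the expectation in (1) at the first accepted move gives
$$
\frac{p_n(x,y)}{\pi(y)}=u_x(y)\sum_{i+j=n-1}r(x)^ir(y)^j+\sum_{i+j+l=n-2}r(x)^ir(y)^j\,\langle u_x,\kappa^lu_y\rangle_\pi, \tag{8}
$$
where all indices are nonnegative. Since $\kappa$ is self-adjoint, $\Delta(x,y)=\Delta(y,x)$.

The operator $\kappa^l-\Pi$ has norm at most $2$ on $L^1(\pi)$ and at most $e^{-\gamma l}$ on $L^2(\pi)$. By the Riesz–Thorin theorem, its norm on $L^{4/3}(\pi)$ is at most $2e^{-\gamma l/2}$. By symmetry, assume $f(x)\ge f(y)$. Hölder's inequality and (7) give
$$
\big|\langle u_x,\kappa^lu_y\rangle_\pi-(1-r(x))(1-r(y))\big|
\le2e^{-\gamma l/2}\|u_x\|_4\|u_y\|_{4/3}\le2e^{-\gamma l/2}A^2b(x,y).
$$
Using $r\le e^{-\gamma}$, we bound three contributions to $\Delta(x,y)$.

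- The first term of (8) is at most $nA^2b(x,y)e^{-\gamma(n-1)}$.
- Replacing each inner product in the second term by $(1-r(x))(1-r(y))$ changes that term by at most $n(n-1)A^2b(x,y)e^{-\gamma(n-2)/2}$.
- After this replacement, the second term equals $\Pr(N_1+N_2\le n-2)$. Here $N_1,N_2$ are independent, with $\Pr(N_1\ge i)=r(x)^i$ and $\Pr(N_2\ge j)=r(y)^j$. This probability is within $2e^{-\gamma(n-1)/2}$ of $1$.

Since $b\ge1$ and $e^\gamma\le3$, we obtain
$$
|\Delta(x,y)|\le(n^2+2)A^2e^{-\gamma(n-2)/2}\,b(x,y)\le\eta\,b(x,y).
$$
Also $\rho_x\le e^{-\gamma n}\le\eta$.

**Estimators.** By symmetry, we may now order the two points so that $f(y)\ge f(x)$. Choose $J$ uniformly in $\{0,\dots,n-1\}$ and run the chain for $J$ steps from $x$. Let $H$ be the indicator that $n-1-J$ fresh proposals from $y$ are all rejected. Draw $Y\sim\mu$ independently. By (1),
$$
W=\frac{f(Y)}{\mu(Y)}\cdot\frac{n\,a(X_J,y)\,H}{f(y)}-1
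$$
has mean $\Delta(x,y)$. It has range $nA^2b(x,y)$ and cost $O(n)$. Since $nA^2/\eta\le e^{\gamma n/2}$, Lemma A.1 with $h=\eta\,b(x,y)$ uses $O(e^{\gamma n})$ copies of $W$ in expectation.

For $\rho_x$, apply Lemma A.1 with $B=1$ and $h=\eta$ to the indicator that $n$ proposals from $x$ are all rejected. ∎

### B.2 Proof of Lemma 2.3

Draw $z,z'\sim\mu$ independently. Using independent copies of $\hat\zeta$, form the weights
$$
\omega=\hat\zeta\,\frac{f(z)}{\mu(z)}\le2A^2f(z)^{3/4},\qquad
\omega'=\hat\zeta'\,\frac{f(z')}{\mu(z')}\le2A^2f(z')^{3/4}.
$$
Expand (4) into its seven products. Replace integration over $z$ and $z'$ by multiplication by $\omega$ and $\omega'$. Replace each factor $\Delta$ or $\rho$ by a fresh estimator from Lemma 2.2. A product whose weight is zero is set to zero.

Given $z$ and $z'$, the factors in each product are independent. The sum $\hat\Gamma(x,y)$ is therefore unbiased, and its expected cost is $O(ne^{\gamma n}+A^4)$.

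For $x,y\in\mathcal G$, the definition of $b$ gives
$$
b(x,y)\le\theta^{-1},\qquad
b(x,z),\,b(z,y)\le\theta^{-3/4}f(z)^{-1/4},\qquad
b(z,z')\le\big(f(z)f(z')\big)^{-1/2}.
$$
In every product, the weights cancel the negative powers of $f(z)$ and $f(z')$. Thus
$$
|\hat\Gamma(x,y)|\le(4\eta)^3\theta^{-3/2}\,(3+6A^2+4A^4)\le\varepsilon .
$$

Finally, the left side of (5) is $O(n^7A^{14}\theta^{-3/2}e^{-\gamma n/2})$. Since $A\le\theta^{-1/8}$ and $n\le2c_0(\gamma\theta)^{-2}$, this is $O\big(c_0^7(\gamma\theta)^{c_0/2-18}\big)$. As $\gamma\theta\le2^{-8}$, it is at most $\theta$ for a large absolute constant $c_0$. ∎

## Appendix C: Proofs for the Update Function

### C.1 Proof of Theorem 3.1

For $x\in\mathcal X_+\setminus\mathcal G$, the marginal and the cost are immediate. Fix $x\in\mathcal G\cup\{\star\}$, and write $P_x=\kappa^t(\cdot\mid x)$ and $P_\star=\pi$. Note that $x_0\in\mathcal G$, and that $\varepsilon\le\theta\le2^{-8}$ by (5).

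**Valid probabilities.** The estimators $\hat\Gamma$ have range $\varepsilon$, so the probability used at a correction point lies in $[1/5,1]$. For $Y\notin\mathcal G$, we have $\hat\zeta f(Y)/\mu(Y)\le2A^2\theta^{3/4}=\tau$. The probability used at an outer point is therefore also at most $1$.

**Correct marginals.** The second term of (3) is the law of the endpoint on the event that some move is accepted. Step 2 therefore contributes the measure
$$
\nu(dy)=(1-3\varepsilon)\big(1+\Gamma(x_0,y)\big)\mathbf 1_{\mathcal G}(y)\,\pi(dy).
$$
Step 3 is reached with probability $\beta=1-\nu(\mathcal X)\ge3\varepsilon$.

By unbiasedness, the candidates kept at correction points have intensity, per unit time,
$$
\big[3\varepsilon+\Gamma(x,y)-(1-3\varepsilon)\Gamma(x_0,y)\big]\mathbf 1_{\mathcal G}(y)\,\pi(dy)
=\big(1+\Gamma(x,y)\big)\mathbf 1_{\mathcal G}(y)\,\pi(dy)-\nu(dy).
$$
Those kept at outer points have intensity
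$$
P_x(dy)-\big(1+\Gamma(x,y)\big)\mathbf 1_{\mathcal G}(y)\,\pi(dy).
$$
For $x\in\mathcal G$ this follows from (3), and for $x=\star$ it follows from $\mathbb E\hat\zeta=1/Z$.

The total intensity is $P_x-\nu$, which has mass $\beta>0$. So Step 3 terminates almost surely, and its output has law $(P_x-\nu)/\beta$. The output of the algorithm has law $\nu+(P_x-\nu)=P_x$. Assigning the value $x_0$ on nontermination makes $\Phi$ everywhere defined and jointly measurable.

**Coalescence.** On $\mathsf E$, every input in $\mathcal G\cup\{\star\}$ returns the same point. By (A1),
$$
\pi(\mathcal G^c)\le\frac{\theta^{3/4}}{Z}\int f^{1/4}\,d\lambda\le A^2\theta^{3/4}\le\sqrt\theta .
$$
Hence $\Pr(\mathsf E)=\nu(\mathcal X)\ge(1-3\varepsilon)(1-\varepsilon)(1-\sqrt\theta)\ge1-2\sqrt\theta$.

**Cost.** Step 2 costs $O(t)$. An outer point has expected cost $O(t)$ if $x\ne\star$, and $O(1+\tau A^4)=O(1)$ if $x=\star$.

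A Poisson point is a correction point with probability at most $5\varepsilon$, and it then has expected cost $O(ne^{\gamma n}+A^4)$. By (5), each point has expected cost $O(t)$.

The points are i.i.d., and each is kept with probability $\beta/(1+5\varepsilon)$. By Wald's identity, Step 3 has expected cost $O(t/\beta)$ when it is reached. It is reached with probability $\beta$, so the total expected cost is $O(t)$. ∎

### C.2 Proof of the Upper Bound in Theorem 2.1

If $\gamma\ge A^{-2}$, compute $X^\pi$ with $\theta=A^{-8}$, for which $t=O(\gamma^{-1}\log A)$. Otherwise use rejection sampling, at expected cost $O(A^2)=O(1/\gamma)$. ∎

### C.3 Proof of Corollary 3.2

Take $\theta=A^{-8}$ and put $q_x=\kappa^s(\mathcal G^c\mid x)$. Then $q_x\le\frac14+\frac1{16}<\frac12$. We first define an update function $\Psi$ for $\kappa^s$, using a shared $\frac14$-coin.

- If the shared coin shows heads, repeat $s$-step runs from $x$ until one ends in $\mathcal G$.
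- Otherwise use the linear factory to flip a $\frac43q_x$-coin. On heads, repeat fresh runs until one ends outside $\mathcal G$. On tails, repeat them until one ends in $\mathcal G$.

In each case, return the last endpoint. The output lies outside $\mathcal G$ with probability $\frac34\cdot\frac43q_x=q_x$, and it has the correct conditional law on each part. Thus $\Psi(x)\sim\kappa^s(\cdot\mid x)$. The expected number of runs is $O(1)$, because the branch that needs $1/q_x$ runs is taken with probability $q_x$.

Let $\Xi=\Phi\circ\Psi$, with $\Phi$ and $\Psi$ independent. This is an update function for $\kappa^{s+t}$. It is constant when the shared coin shows heads and $\mathsf E$ occurs, an event of probability at least $\frac14\cdot\frac78>\frac15$.

Draw independent copies $\Xi_1,\Xi_2,\dots$ until this event first occurs, say at index $J$. Return the constant value of $\Xi_1\circ\dots\circ\Xi_J$. For an independent $X\sim\pi$, the variable $\Xi_1\circ\dots\circ\Xi_j(X)$ has law $\pi$ and equals the output on $\{J\le j\}$. Letting $j\to\infty$ shows that the output has law $\pi$.

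The map $\Xi_j$ is used only on $\{J\ge j\}$. This event has probability at most $(4/5)^{j-1}$ and depends only on the maps of smaller index. The map is then evaluated at most once, at a point determined by the maps of larger index. Summing over $j$ gives expected cost $O(s+t)$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2.1

Let $\mathcal X=[0,1)$ with Lebesgue measure, and take $k=\mu=1$ and $x_0=0$. Consider
$$
f_0=\tfrac2A\mathbf 1_{[0,1/2)},\qquad f_S=f_0+\mathbf 1_S,\qquad S\subset[\tfrac12,1),\quad\lambda(S)=\gamma .
$$
All these targets satisfy (A1). For each of them,
$$
a(x,y)\ge f(y)/\sup f\ge\gamma\,\pi(y).
$$
Hence $r\le1-\gamma$, and $\kappa=\gamma\Pi+(1-\gamma)\kappa'$ for a $\pi$-invariant Markov kernel $\kappa'$. This gives (A2).

Run an exact algorithm on $f_0$, and let $Q$ be its number of evaluations. We may assume $\mathbb EQ<\infty$. Independently, form a random set $S_N$ as follows. Split $[\frac12,1)$ into $N$ equal cells, regard each cell as a circle, and choose in each an independent uniform arc covering a fraction $2\gamma$ of it.

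Fix the algorithm's randomness. For large $N$, its distinct query points lie in distinct cells, so they all miss $S_N$ with probability at least $(1-2\gamma)^Q$. When they do, the run on $f_{S_N}$ is identical to the run on $f_0$, and its output lies in $[0,\frac12)$.

Under every target $f_S$, this interval has probability $1/(1+A\gamma)$. Exactness, Fatou's lemma and Jensen's inequality give
$$
\frac1{1+A\gamma}\ge\mathbb E\big[(1-2\gamma)^Q\big]\ge(1-2\gamma)^{\mathbb EQ}\ge e^{-4\gamma\,\mathbb EQ},
$$
where the last step uses $\gamma\le1/4$. Taking logarithms proves the bound. ∎

## Appendix E: Proofs for Log-Concave Targets

We use three published results.

- **(F1)** [13] A log-concave probability density on $\mathbb R^D$, $D\ge2$, with covariance at most $\Lambda I$ has Cheeger constant at least $c/\sqrt{\Lambda\log D}$, for an absolute $c>0$.
- **(F2)** [1, Lemma 5 and Corollary 16] Let a kernel be reversible for a positive density on $\mathbb R^D$ with Cheeger constant at least $\psi$. Suppose its transition laws from any two points within distance $\delta$ are within total variation $3/4$. Then its right spectral gap is at least $\frac1{512}\min\{1,\delta\psi/2\}^2$.
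- **(F3)** [1, Theorem 1] If $mI\preceq\nabla^2U\preceq LI$, random-walk Metropolis for $e^{-U}$ with proposal covariance $I/(Ld)$ has spectral gap at least $cm/(Ld)$, for an absolute $c>0$.

Random-walk Metropolis with Gaussian proposals is a positive operator, because both the Gaussian kernel and $\min\{f(x),f(y)\}$ are positive semidefinite kernels. A bound on its right spectral gap therefore gives the norm bound in (A2).

### E.1 Proof of Theorem 4.1

**Moments.** Convexity gives $U(x/2)\le(U(x)+d)/2$, so $\int e^{-U/2}\le e^{d/2}2^d\int e^{-U}$. By Jensen's inequality, $\mathbb Ee^{U(X)/(2d)}\le2\sqrt e$. Hence $\mathbb E(U(X)/d)^2=O(1)$, and (6) gives $\mathbb E|X|^2=O(R^2)$. We may therefore assume $\Lambda=O(R^2)$.

**Lifting.** Put $D=d+1$, write $v=(x,h)\in\mathbb R^D$, and let
$$
\mathcal K=\{(x,h):U(x)\le d(h+2)\}.
$$
This convex set contains the unit ball, and $h\ge-2$ on it. Let $\pi_0$ have density $e^{-d(h+2)}\mathbf 1_{\mathcal K}/Z_0$.

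Under $\pi_0$, the component $x$ has the required law, and $d(h+2)-U(x)$ is a standard exponential variable. The second moment matrix of $\pi_0$ thus has operator norm $O(\Lambda)$.

Let $g(v)=\inf\{u>0:v\in u\mathcal K\}$, which is convex and $1$-Lipschitz. Define the convex, $9d$-Lipschitz potential
$$
V(v)=d(h+2)+8d\,(g(v)-1)_+ .
$$
For $\varphi\ge0$ homogeneous of degree $j\in\{0,2\}$,
$$
\begin{aligned}
\int\varphi\,e^{-V}&=\int_1^\infty8d\,e^{-8d(u-1)}\int_{u\mathcal K}\varphi(v)\,e^{-d(h+2)}\,dv\,du\\
&\le Z_0\,\mathbb E_{\pi_0}[\varphi]\int_1^\infty8d\,u^je^{-4d(u-1)}\,du .
\end{aligned}
$$
Here we rescaled the inner integral by $u$, and used $h\ge-2$ on $\mathcal K$ and $u^D\le e^{2d(u-1)}$. The last integral equals $2$ for $j=0$ and is at most $4$ for $j=2$.

Consequently $Z_0\le\int e^{-V}\le2Z_0$, and the density proportional to $e^{-V}$ has second moment matrix of norm $O(\Lambda)$.

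**An exactly computable target.** Let $\ell(v)$ be the least integer $\ell\ge0$ with $v\in(1+\frac{\ell}{8d})\mathcal K$, and set
$$
f(v)=e^{-d(h+2)-\ell(v)}.
$$
Then $e^{-V-1}\le f\le e^{-V}$. Bisection computes $\ell(v)$ with $O(\log(d(2+|v|)))$ evaluations of $U$.

A sample from $\pi\propto f$ lies in $\mathcal K$ with probability at least $1/2$, and it then has law $\pi_0$. So it suffices to sample $\pi$ exactly.

**Condition (A2).** Use Gaussian proposals with standard deviation $\sigma=1/(36d\sqrt D)$ in each coordinate. For the target $e^{-V}$, the rejection probability is at most $9d\sigma\sqrt D=1/4$. Proposal laws from points within distance $\sigma/2$ are within total variation $1/4$, so the transition laws are within $3/4$. By (F1) and (F2), the reciprocal of the gap is $O(d^3\Lambda\log(2d))$.

For any target $f$, the right spectral gap is the infimum over nonconstant $\phi$ of
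$$
\frac{\frac12\iint k(v'\mid v)\min\{f(v),f(v')\}\,(\phi(v)-\phi(v'))^2\,dv\,dv'}{\min_c\int(\phi-c)^2f}.
$$
Passing from $e^{-V}$ to $f$ thus reduces the gap by at most a factor $e$. The acceptance probability remains at least $3/(4e)$. Hence (A2) holds with $1/\gamma=O(d^3\Lambda\log(2d))$.

**Condition (A1).** Write $v=uw$, where $u=\max\{1,g(v)\}$ and $w\in\overline{\mathcal K}$. Put $s=w_D+2\ge0$. By (6), $|w|\le3R(1+s)$. Therefore
$$
V(v)=d\big(u(s+6)-6\big)\ge\max\Big\{0,\ \frac{d|v|}{3R}-6d\Big\}.
$$
So $f\le1$, and $f^{1/4}\le e^{3d/2}e^{-d|v|/(12R)}$.

Take $\mu\propto e^{-d|v|/(12R)}$, which has a uniform direction and a Gamma-distributed radius, and take $x_0=0$. We have $f(0)=e^{-2d}$, $k\le\sigma^{-D}$ and $Z\ge e^{-3d}D^{-D/2}$. Thus (A1) holds with $\log A=O(d\log(2dR))$.

**Cost.** Theorem 3.1 with $\theta=A^{-8}$ samples $\pi$ at expected cost $O(t)$, where $t=O(d^4\Lambda\log^2(2dR))$. It remains to account for the bisections.

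The algorithm evaluates $f$ only at draws from $\mu$ and along MH runs of length at most $t$. In a run started at $z$, each proposal has expected norm at most $|z|+t$. By Jensen's inequality, evaluating $f$ there takes $O(\log(d(2+|z|+t)))$ evaluations of $U$ in expectation.

Each starting point is $0$ or is drawn from $\mu$ or $\pi$, so its expected norm is $O(dR)$. The bounds on the number of runs in Lemma 2.2 hold conditionally on the starting points, uniformly in them. By Wald's identity and Jensen's inequality, bisection therefore multiplies the expected cost by $O(\log(2dR))$. Each step takes $O(d)$ operations on real numbers. ∎

### E.2 Proof of Corollary 4.2

Translate and rescale so that the minimizer is $x_0=0$ and $L=1$. Put $f=e^{-(U-U(0))}$, so that
$$
e^{-|x|^2/2}\le f(x)\le e^{-m|x|^2/2}.
$$
Take $k(\cdot\mid x)=\mathcal N(x,I/d)$ and $\mu=\mathcal N(0,4I/m)$. Then (A1) holds with $A=(26d/m)^{d/2}$.

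For a standard Gaussian vector $\xi$,
$$
U(x+\xi/\sqrt d)-U(x)\le\frac{\langle\nabla U(x),\xi\rangle}{\sqrt d}+\frac{|\xi|^2}{2d}.
$$
Given $|\xi|$, the first term is nonpositive with probability at least $1/2$. By Jensen's inequality, the acceptance probability is at least $\frac12e^{-1/2}$. Together with (F3), this gives (A2) with $1/\gamma=O(d/m)$. Theorem 2.1 completes the proof. ∎
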